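\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}_{min}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title[A Kalman index for fast null controls]{A Kalman Index for the Blow-up Rate of Fast Null Controls in Hilbert Space, with Applications to Structurally Damped Plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
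By a theorem of Seidman, the minimal energy of null controls for a controllable ODE system behaves like $cT^{-k-1/2}$ as $T\to0$, where $k$ is the Kalman index. We define a Kalman index $\kappa\in[0,\infty]$ for every $C_0$-semigroup on a Hilbert space with an admissible control operator, and prove that the upper blow-up exponent of the minimal energy is exactly $\kappa+1/2$. The same Kalman inequalities characterize bounds of the form $\exp(C/T^\sigma)$. For null controllable systems whose generator and control operator are constant coefficient differential operators on $\R^d$, or operator matrices of hinged plate type, $\kappa$ is rational and the minimal energy is comparable to $T^{-\kappa-1/2}$. It is asymptotic to $cT^{-\kappa-1/2}$ if the semigroup is also quasi-contractive. For the hinged structurally damped plate on a convex polygon with force $a(x)u$, we characterize the bounded profiles $a$ with polynomial blow-up, and find the sharp rate when $a$ is smooth with zeros of finite order. For all profiles with polynomial blow-up, the minimal norm null controls of a fully discrete finite element scheme converge at an algebraic rate, on quasi-uniform meshes and with a time step between two powers of the mesh size.
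\end{abstract}

\maketitle

\section{\textbf{Introduction}}

A system which can be brought to rest in any time $T>0$ needs larger and larger controls as $T$ decreases. The minimal energy function $\E(T)$ measures this effect. It also governs the smoothing of the Ornstein--Uhlenbeck semigroup obtained when the control is replaced by white noise \cite{DZ}. For ODE systems its behavior is known: Seidman \cite{Se} showed that the blow-up rate is determined by the Kalman matrix (see \cite{SY} for other norms).

Geredeli, Givens and Zytoon \cite{GGZ} point out that the corresponding problem for PDEs is open in general. Rates have been found for particular models, notably structurally damped and thermoelastic plates, by Triggiani \cite{Tr}, Avalos and Lasiecka \cite{AL1,AL2}, and Lasiecka and Seidman \cite{LS}. The general result closest to ours is that of \cite{Tr}, on which \cite{GGZ} is based. It gives the bound $\mathcal O(T^{-k-1/2})$ when uniformly analytic finite dimensional approximations have Kalman matrices of index $k$ with uniformly bounded inverses. This is a sufficient condition, and it produces only half-integer exponents.

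A second line of work uses resolvent estimates. These characterize exact controllability in some time for unitary groups \cite{BZ,Mi1}. For parabolic problems, Duyckaerts and Miller \cite{DM} give necessary conditions and sufficient conditions, with a gap between them. The usual Hautus test does not imply exact observability even for analytic semigroups \cite{JZ}, although it does under square function estimates \cite{HS}. To our knowledge, no criterion in the literature identifies the blow-up exponent of a general system.

The question has a numerical side, since one wants discrete controls with the asymptotics of $\E$. For the damped plate controlled on the whole domain, the upper bound $\mathcal O(T^{-3/2})$ is proved for semidiscrete finite element (FEM) and finite difference (FDM) schemes in \cite{AGH,GGZ}, and fully discrete schemes are tested numerically in \cite{GGZ}. For heat equations with localized control, the fully discrete results of \cite{BHL,LW} leave an exponentially small terminal state.

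The contributions of this paper are the following.\smallskip

\textbf{(i) The blow-up exponent of a general system.} For any $C_0$-semigroup on a Hilbert space and any admissible control operator, we define an index $\kappa$ from the Kalman matrix and prove
\[
\limsup_{T\to0}\frac{\log\E(T)}{\log(1/T)}=\kappa+\frac12
\]
(Theorem \ref{thm:main}). No analyticity, compactness or spectral assumption is made. Letting the length of the Kalman matrix grow, we also characterize the bounds $\exp(C/T^\sigma)$, which are typical of localized controls.\smallskip

\textbf{(ii) Seidman's law for PDE systems.} Suppose that the generator and the control operator are both matrices of constant coefficient differential operators on $\R^d$, or both matrices of semialgebraic functions of the Dirichlet Laplacian on a bounded domain. Then null controllability in one time implies $\E(T)\asymp T^{-\kappa-1/2}$ with $\kappa$ rational. For quasi-contractive semigroups, $\E(T)\sim cT^{-\kappa-1/2}$ (Theorem \ref{thm:pde}).\smallskip

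\textbf{(iii) Plates with a degenerate control profile.} For the hinged damped plate on a convex polygon with force $a(x)u$, $a\in L^\infty$, the index is finite exactly when the integral of $a^2$ over small discs is bounded below by a power of the radius. For smooth $a$ with zeros of finite order we determine $\E$ up to constants (Theorem \ref{thm:plate}).\smallskip

\textbf{(iv) Fully discrete approximation.} Whenever this plate has finite index, the backward Euler FEM scheme of \cite{GGZ}, with the profile $a$ inserted, is exactly null controllable. Its minimal norm controls converge at an algebraic rate, uniformly down to times which tend to zero with the mesh (Theorem \ref{thm:fem}). Here the meshes are quasi-uniform and the time step lies between two powers of the mesh size. The FDM scheme can fail to be null controllable for such a profile.\medskip

\textbf{Plan of the Paper.} The rest of this section fixes the setting. Section 2 relates Kalman inequalities to observability. Sections 3--6 prove (i)--(iv) in turn. Section 7 contains conclusions, and Section 8 works out three test problems.\medskip

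Throughout, $c$ and $C$ are positive constants which may change from line to line. We write $f\asymp g$ if $cg\le f\le Cg$, and $f\sim g$ if $f/g\to1$. Let $H\neq\{0\}$ and $U$ be complex Hilbert spaces; real systems are complexified. We consider
\begin{equation}\label{sys}
y'=\cA y+\cB u,\qquad y(0)=y_0\in H,
\end{equation}
where $\cA$ generates a $C_0$-semigroup. Put
\[
G=\cA^*,\quad \cC=\cB^*,\quad S(t)=e^{tG},\quad M=\sup_{0\le t\le1}\|S(t)\|,\quad O_T(x)=\|\cC S(\cdot)x\|_{L^2(0,T;U)} .
\]
We assume that $\cB$ is \emph{admissible}: $\cC\in\mathcal L(D(G),U)$ and $O_1(x)\le b\|x\|$ for some $b$. This includes all bounded $\cB$ and the usual boundary controls \cite{TW}. The null controllability problem is\smallskip

\textbf{NC:} \textit{Given $T>0$ and $y_0\in H$, find $u\in L^2(0,T;U)$ such that $y(T)=0$.}\smallskip

\noindent If $u_T^*(y_0)$ is the solution of least norm, then
\[
\E(T)=\sup_{\|y_0\|=1}\|u^*_T(y_0)\|_{L^2(0,T;U)},
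\]
with $\E(T)=\infty$ if \textbf{NC} is not solvable for some $y_0$. This function is nonincreasing. By duality \cite[Chapter 11]{TW}, it is the best constant in
\begin{equation}\label{obs}
\|S(T)x\|\le\E(T)\,O_T(x),\qquad x\in H.
\end{equation}

\begin{theorem}[Seidman \cite{Se}]
Let $\dim H<\infty$, and let $k$ be the least integer for which $[\cB,\cA\cB,\dots,\cA^k\cB]$ has rank $\dim H$, assuming that there is one. Then $\E(T)\sim cT^{-k-1/2}$ as $T\to0$.
\end{theorem}

In infinite dimensions we ask that the Kalman matrix be onto only up to frequencies outside a window of width $\lambda$, and we record how this deteriorates as the window grows.

\begin{definition}\label{def}
For an integer $k\ge1$ and $\lambda>0$, let $K_k(\lambda)$ be the least $K\ge0$ such that
\begin{equation}\label{kal}
\|x\|\le K\max_{0\le j<k}\lambda^{-j}\|\cC(G-i\tau)^jx\|+\lambda^{-k}\|(G-i\tau)^kx\|
\end{equation}
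for all $x\in D(G^k)$ and $\tau\in\R$, with $K_k(\lambda)=\infty$ if there is none. The \emph{Kalman index} of \eqref{sys} is
\[
\kappa=\inf_{k\ge1}\ \limsup_{\lambda\to\infty}\frac{\log K_k(\lambda)}{\log\lambda}.
\]
\end{definition}

The function $K_k$ is nondecreasing. Testing \eqref{kal} and \eqref{obs} with one fixed smooth vector shows that $K_k(\lambda)\ge c$ for large $\lambda$ and $\E(T)\ge cT^{-1/2}$ for small $T$. In particular $\kappa\in[0,\infty]$.

\section{\textbf{Preliminaries}}

The first lemma extracts a Kalman inequality from the cost of controls.

\begin{lemma}\label{lem:nec}
Let $C_0=8e(M^2+Mb)$. If $0<T\le1$, $k\ge1$ and $\max(1,\E(T))\le E<\infty$, then
\[
K_k(\lambda)\le C_0^k\sqrt T\,E\qquad\text{for }\ 0<\lambda\le\frac{k}{C_0TE^{1/k}} .
\]
\end{lemma}

\begin{proof}
Replacing $G$ by $G-i\tau$ changes none of $M$, $b$, $\E$, so we may take $\tau=0$. Expanding $(z+(1-z))^{2k-1}$ gives
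\[
1=z^kQ(z)+(1-z)^kP(z),
\]
where $P$ and $Q$ have degree less than $k$, and the absolute values of the coefficients of each sum to at most $8^k$. Substitute $z=S(T/k)$ and use
\[
(S(T/k)-I)^kx=\int_{[0,T/k]^k}S(t_1+\dots+t_k)G^kx\,dt_1\cdots dt_k .
\]
We obtain
\begin{equation}\label{back}
\|x\|\le8^kM\|S(T)x\|+8^kM^2(T/k)^k\|G^kx\|.
\end{equation}
For $x\in D(G^{k+1})$, Taylor's formula reads
\[
\cC S(t)x=\sum_{j<k}\frac{t^j}{j!}\cC G^jx+\int_0^t\frac{(t-s)^{k-1}}{(k-1)!}\,\cC S(s)G^kx\,ds .
\]
Young's inequality and admissibility give
\[
O_T(x)\le\sqrt T\,e^{\lambda T}\max_{j<k}\lambda^{-j}\|\cC G^jx\|+b\,\frac{T^k}{k!}\|G^kx\|,
\]
and this extends to $D(G^k)$ by density. Combine it with \eqref{obs} and \eqref{back}. Since $\lambda T\le k$ and $k!\ge(k/e)^k$,
\[
\|x\|\le C_0^k\sqrt T\,E\max_{j<k}\lambda^{-j}\|\cC G^jx\|+C_0^kE\,(T/k)^k\|G^kx\| .
\]
The last coefficient is at most $\lambda^{-k}$.
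\end{proof}

For the converse we use a time cutoff and Plancherel's theorem. For $k=1$ this is the argument of \cite{BZ,Mi1}. The use of a cutoff to absorb the powers of the generator is dual to the construction of controls in \cite{Tr0,Tr}.

\begin{lemma}\label{lem:suf}
There is $C_1\ge1$, depending only on $M$, such that if $0<T\le1$, $\lambda T\ge C_1k$ and $K_k(\lambda)<\infty$, then
\[
\|S(T)x\|\le C_1^kT^{-1/2}K_k(\lambda)\,O_T(x)+\Big(\frac{C_1k}{\lambda T}\Big)^k\|x\|,\qquad x\in H.
\]
\end{lemma}

\begin{proof}
There is $\chi\in C_0^\infty(0,T)$, equal to $1$ on $[T/4,3T/4]$, with $|\chi^{(j)}|\le(c_*k/T)^j$ for $0\le j\le k$, where $c_*\ge1$ is an absolute constant \cite[Theorem 1.4.2]{Ho}. Put $C_1=2M^2c_*$. For $x\in D(G)$ let $\varphi(t)=S(t)x$ and $x_\tau=\int e^{-i\tau t}\chi\varphi\,dt$. Integration by parts gives
\[
(G-i\tau)^jx_\tau=(-1)^j\int e^{-i\tau t}\chi^{(j)}\varphi\,dt .
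\]
Apply \eqref{kal} to $x_\tau$, bound the maximum by the $\ell^2$ sum, and take norms in $L^2(d\tau)$. By Plancherel's theorem,
\[
\|\chi\varphi\|_{L^2(0,T;H)}\le\sqrt k\,K_k(\lambda)\,O_T(x)+M\sqrt T\Big(\frac{c_*k}{\lambda T}\Big)^k\|x\| .
\]
The left side is at least $M^{-1}\sqrt{T/2}\,\|S(T)x\|$. The result follows by density.
\end{proof}

The remainder is removed by the iteration of Lebeau and Robbiano \cite{LR}, in the telescoping form of Miller \cite{Mi2}; see also \cite{Ma}.

\begin{lemma}\label{lem:it}
Let $\sum_{i\ge0}T_i\le T\le1$. Suppose that $\|S(T_i)x\|\le E_iO_{T_i}(x)+\delta_i\|x\|$ for all $x$ and $i$, with $\delta_i\le1/2$. Then $\E(T)\le E_0+\sum_{i\ge1}\delta_0\cdots\delta_{i-1}E_i$.
\end{lemma}

\begin{proof}
Put $t_0=T$ and $t_{i+1}=t_i-T_i$. Then $\|S(t_i)x\|\le E_iO_T(x)+\delta_i\|S(t_{i+1})x\|$. Iterate, and use $\|S(t_i)x\|\le M\|x\|$.
\end{proof}

For parabolic problems the parameter $\tau$ is unnecessary. Let $K_k^0(\lambda)$ be the best constant in \eqref{kal} for $\tau=0$ alone.

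\begin{lemma}\label{lem:an}
Suppose that $\|(G-i\tau)^{-1}\|\le M_1/|\tau|$ for real $\tau\ne0$, as holds for bounded analytic semigroups. Then $K_k^0(\lambda)\le K_k(\lambda)\le K_k^0((1+M_1)\lambda)$.
\end{lemma}

\begin{proof}
If $|\tau|\ge M_1\lambda$, then \eqref{kal} holds with $K=0$. Otherwise the binomial formula gives
\[
\|\cC G^jx\|\le((1+M_1)\lambda)^j\max_{l<k}\lambda^{-l}\|\cC(G-i\tau)^lx\|,\qquad j<k,
\]
while $\|G^kx\|\le(1+M_1)^k\|(G-i\tau)^kx\|$. Insert these in the definition of $K_k^0((1+M_1)\lambda)$.
\end{proof}

\section{\textbf{The Blow-up Exponent of a General System}}

\begin{theorem}\label{thm:main}
Let $\cA$ generate a $C_0$-semigroup on $H$, and let $\cB$ be admissible.
\begin{enumerate}
\item[(a)] With both sides possibly infinite,
\[
\limsup_{T\to0}\frac{\log\E(T)}{\log(1/T)}=\kappa+\frac12 .
\]
\item[(b)] If $K_k(\lambda)\le L\lambda^\beta$ for some $k$, some $\beta\ge0$ and all $\lambda\ge1$, then $\E(T)\le CT^{-\beta-1/2}$ on $(0,1]$, where $C$ depends only on $M,k,L,\beta$.
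\item[(c)] If $\kappa<\infty$, $0<\eps<1$ and $k>(\kappa+1/2)/\eps$, then for small $T$
\[
c\,T^{-1/2}K_k(T^{-1+\eps})\le\E(T)\le C\,T^{-1/2}K_k(T^{-1-\eps}).
\]
\item[(d)] Let $\sigma>0$. A bound $\E(T)\le\exp(C/T^\sigma)$ holds on $(0,1]$ if and only if there are $c,L>0$ such that $K_k(ck^{1+1/\sigma})\le L^k$ for all $k\ge1$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1: proof of (b).} Take $T_i=2^{-i-1}T$ and $\lambda_i=D/T_i$, where $D$ is fixed by $(C_1k/D)^k=2^{-\beta-2}$. Lemma \ref{lem:suf} gives the hypothesis of Lemma \ref{lem:it} with $\delta_i=2^{-\beta-2}$ and $E_i=CT_i^{-\beta-1/2}$. The resulting series is geometric, and (b) follows. Hence the left side in (a) is at most $\kappa+1/2$.\smallskip

\noindent\textbf{Step 2: proof of (a) and (c).} Suppose that $\E(T)\le T^{-\gamma}$ for small $T$, and let $0<\eps<1$, $k>\gamma/\eps$. For small $T$, Lemma \ref{lem:nec} applies with $E=\E(T)$ and $\lambda=T^{-1+\eps}$. Thus
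\[
K_k(T^{-1+\eps})\le C_0^k\sqrt T\,\E(T).
\]
It follows that $\kappa\le(\gamma-1/2)/(1-\eps)$. Letting $\eps\to0$ completes (a). Taking $\kappa+1/2<\gamma<k\eps$ gives the lower bound in (c).

For the upper bound, apply Lemma \ref{lem:suf} to $S(T/2)x$, with time $T/2$ and $\lambda=T^{-1-\eps}$, and estimate the remainder by \eqref{obs}. This gives
\[
\E(T)\le CT^{-1/2}K_k(T^{-1-\eps})+CT^{k\eps}\E(T/2).
\]
The last term tends to $0$, while $\E(T)\to\infty$.\smallskip

\noindent\textbf{Step 3: proof of (d).} Necessity is Lemma \ref{lem:nec} with $T=k^{-1/\sigma}$ and $E=e^{Ck}$. For sufficiency put
\[
k_i=2^ik,\qquad T_i=Dk_i^{-1/\sigma},\qquad\lambda_i=ck_i^{1+1/\sigma},\qquad D\ge\max(1,C_1/c).
\]
Then $\sum T_i=C_2k^{-1/\sigma}$ with $C_2=C_2(D,\sigma)$. If this is at most $1$, Lemma \ref{lem:suf} gives the hypothesis of Lemma \ref{lem:it} with $\delta_i=(C_1/(cD))^{k_i}$ and $E_i=L_1^{k_i}$, where $L_1\ge1$ is independent of $D$ and $k$. Fix $D$ so that $C_1/(cD)\le1/(2L_1^2)$. Then $\delta_{i-1}E_i\le2^{-k_{i-1}}$, and so $\E(C_2k^{-1/\sigma})\le L_1^k+1$. Given $T\le1$, choose the least $k$ with $C_2k^{-1/\sigma}\le T$.
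\end{proof}

\begin{remark}\label{rem:ex}
If $\|x\|\le C\sum_{j\le k}\|\cC G^jx\|$, then $K^0_{k+1}(\lambda)\le C\lambda^k$ for $\lambda\ge1$. For bounded analytic semigroups, (b) and Lemma \ref{lem:an} therefore contain the estimate of \cite{Tr}.

Every real $\kappa\ge0$ occurs, and the upper limit in (a) need not be a limit. Indeed, on $\ell^2$ let $\cA e_l=-\mu_le_l$ and $\cB e_l=\mu_l^{-\beta}e_l$, with $\mu_l=2^{2^l}$ and $\beta\ge0$. Then
\[
\E(T)^2=\sup_l\frac{2\mu_l^{2\beta+1}}{e^{2\mu_lT}-1}.
\]
Hence $\kappa=\beta$, but $\E(T)\asymp T^{-2\beta/3-1/2}$ along $T=\mu_l^{-3/2}$.
\end{remark}

\section{\textbf{Seidman's Law for PDE Systems}}

We now show that such oscillations do not occur for two classes of PDE systems. Let $\mathsf A(\xi)$ and $\mathsf B(\xi)$ be $n\times n$ and $n\times n'$ matrices whose entries have continuous semialgebraic real and imaginary parts. Polynomials and rational powers of $1+|\xi|^2$ are examples.\smallskip

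\noindent\textbf{(P1)} $\xi\in\R^d$, $H=L^2(\R^d)^n$, $U=L^2(\R^d)^{n'}$, and $\cA,\cB$ are the Fourier multipliers with symbols $\mathsf A,\mathsf B$. We put $\Xi=\R^d$.\smallskip

\noindent\textbf{(P2)} $\xi\in(0,\infty)$, $H=X^n$, $U=X^{n'}$, $\cA=\mathsf A(\Lambda)$ and $\cB=\mathsf B(\Lambda)$. Here $\Lambda$ is a positive self-adjoint operator on a Hilbert space $X$ with compact resolvent, whose eigenvalues $\mu_l\uparrow\infty$ satisfy $\mu_{l+1}/\mu_l\to1$. We put $\Xi=\{\mu_l\}$.\smallskip

In both cases $\cA$ has its maximal domain. By Weyl's law, (P2) contains the hinged structurally damped and thermoelastic plates with control on the whole domain. Let $K_k(\lambda,\xi)$ be the constant of Definition \ref{def} for the matrices $(\mathsf A(\xi),\mathsf B(\xi))$, and put
\[
\Phi(\lambda)=\sup_{\xi\in\Xi}K_{2n-1}(\lambda,\xi).
\]

\begin{theorem}\label{thm:pde}
Assume (P1) or (P2), that $\cA$ generates a $C_0$-semigroup, and that $\cB$ is admissible. The following are equivalent:
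\begin{enumerate}
\item[(a)] $\E(T_0)<\infty$ for some $T_0>0$;
\item[(b)] $\Phi(\lambda)<\infty$ for all $\lambda$;
\item[(c)] $\kappa$ is a rational number and $\E(T)\asymp T^{-\kappa-1/2}$ on $(0,1]$.
\end{enumerate}
In this case $\Phi(\lambda)\asymp\lambda^\kappa$ for large $\lambda$. If, in addition, the semigroup is quasi-contractive, that is, $\|e^{t\cA}\|\le e^{\nu t}$ for some $\nu\ge0$, then there is $c\in(0,\infty)$ such that
\[
\E(T)\sim c\,T^{-\kappa-1/2}\qquad(T\to0).
\]
\end{theorem}

We use the following standard facts \cite{BCR}, \cite[Appendix A.2]{Ho}. Sets defined from semialgebraic data by quantifiers are semialgebraic, and semialgebraic families of nonempty sets admit semialgebraic choices. A semialgebraic function of one variable is eventually continuous and monotone. If it is positive, it is asymptotic to $c\lambda^\beta$ with $c>0$ and $\beta\in\mathbb Q$. For a related use of such facts in finite dimensional control, see \cite{TZ}.

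\begin{lemma}\label{lem:sa}
Let $F(\lambda,\xi)\in[1,\infty]$ be semialgebraic, and nondecreasing in $\lambda\ge2$. If $\sup_{\xi\in\Xi}F(\lambda,\xi)$ is finite for every $\lambda$, then it is asymptotic to $c\lambda^\beta$ with $c>0$ and $\beta\in\mathbb Q$.
\end{lemma}

\begin{proof}
In case (P1) the supremum is semialgebraic. Consider (P2). The set of $\xi$ for which $F(\cdot,\xi)$ takes the value $\infty$ is semialgebraic and misses the $\mu_l$, so it is bounded. For larger $\xi$ we have $F(\lambda,\xi)\sim g(\xi)\lambda^{\beta(\xi)}$ with $g(\xi)>0$. The graph of $F$ lies in the zero set of one nonzero polynomial. By Newton's polygon, $\beta(\xi)$ takes finitely many values, and so it equals a constant $\beta_0$ on a half-line $[s_0,\infty)$.

After increasing $s_0$, the function $\xi\mapsto\sup_\lambda\lambda^{-\beta_0}F(\lambda,\xi)$ is continuous there. Thus
\begin{equation}\label{loc}
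F(\lambda,\xi)\le C_s\lambda^{\beta_0}\qquad(s_0\le\xi\le s).
\end{equation}
For fixed $\lambda$, the function $F(\lambda,\cdot)$ is eventually monotone and is bounded on the $\mu_l$. Hence $\sup_{\xi\ge s_0}F(\lambda,\xi)$ is finite, and is asymptotic to $c_1\lambda^{\beta_1}$ with $c_1>0$ and rational $\beta_1\ge\beta_0$. Put
\[
f=\lambda^{-\beta_1}F,\qquad f_\infty(\xi)=\lim_{\lambda\to\infty}f(\lambda,\xi),\qquad L_\infty=\lim_{s\to\infty}\lim_{\lambda\to\infty}\sup_{\xi\ge s}f(\lambda,\xi).
\]
We claim that
\begin{equation}\label{lim}
\lim_{\lambda\to\infty}\sup_{\mu_l\ge s_0}f(\lambda,\mu_l)=\max\Big(\sup_{\mu_l\ge s_0}f_\infty(\mu_l),\,L_\infty\Big).
\end{equation}
Splitting the eigenvalues at $s$ and letting $s\to\infty$ bounds the upper limit by the right side. The lower limit is at least each $f_\infty(\mu_l)$. If $0<L<L_\infty$, semialgebraic choice gives a curve $\xi(\lambda)\to\infty$ with $f(\lambda,\xi(\lambda))>L$. It is eventually continuous and increasing, and asymptotic to a multiple of a positive power of $\lambda$. So for large $l$ we have $\mu_l=\xi(\lambda_l)$, with $\lambda_{l+1}/\lambda_l\to1$. Monotonicity gives $f(\lambda,\mu_l)\ge(\lambda_l/\lambda)^{\beta_1}L$ for $\lambda_l\le\lambda\le\lambda_{l+1}$. This proves \eqref{lim}.

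The limit is at most $c_1$. It is positive, because $f_\infty=g>0$ if $\beta_1=\beta_0$, while \eqref{loc} gives $L_\infty=c_1$ if $\beta_1>\beta_0$. The finitely many $\mu_l<s_0$ contribute semialgebraic functions of $\lambda$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pde}]
Put $k=2n-1$, $\sG=\mathsf A(\xi)^*$ and $\sC=\mathsf B(\xi)^*$. We keep the notation $O_T(x)$ for $x\in\C^n$. By Plancherel's theorem and continuity in $\xi$, or by expansion in eigenvectors, $\E(T)$ is the supremum over $\Xi$ of the minimal energies of these matrix systems. Similarly $|e^{t\sG}|\le Me^{\nu t}$ on $\Xi$ for some $\nu\ge0$. The constants in Steps 1 and 2 are independent of $\xi\in\Xi$, and remain valid when $\sG$ is replaced by $\sG-i\tau$.\smallskip

\noindent\textbf{Step 1: a uniform Cayley--Hamilton formula.} We show that for any $T_0>0$ and $0\le t\le T_0$,
\begin{equation}\label{CH}
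e^{t\sG}=\sum_{j=0}^{2n-2}c_j\,(t\sG)^j,\qquad|c_j|\le C(n,\nu T_0),
\end{equation}
where the scalars $c_j$ depend on $t$ and $\sG$. The bound does not involve the norm of $\sG$.

Let $z_0=\nu T_0+1$ and $Z=(z_0-t\sG)^{-1}$. The spectrum of $Z$ lies in the bounded convex set $\{w\ne0:\operatorname{Re}(1/w)\ge1\}$. On this set the function $g(w)=w^{2n-2}e^{z_0-1/w}$ has bounded derivatives up to order $n-1$. By Newton's interpolation formula and the Hermite--Genocchi formula for divided differences, $g(Z)=\sum_{j<n}d_jZ^j$ with $|d_j|\le C(n,z_0)$. Multiplication by $Z^{-(2n-2)}$ gives \eqref{CH}.

Consequently
\begin{equation}\label{OT}
O_T(x)\le C\sqrt T\max_{j<k}T^j|\sC\sG^jx|,\qquad T\le T_0 .
\end{equation}
Together with \eqref{back} and \eqref{obs}, this yields, for $c_0=1/(8M^2)$,
\begin{equation}\label{low}
\Phi(c_0/T)\le C\sqrt T\,\E(T),\qquad0<T\le1 .
\end{equation}

\noindent\textbf{Step 2: (a) implies (b).} For $R\ge2\nu+1$ let $Z=-\sG(R-\sG)^{-1}$. Then
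\[
|Z|\le3M,\qquad|Z^kx|\le(2M/R)^k|\sG^kx|,\qquad\sG=-RZ(I-Z)^{-1}.
\]
Choose a circle $|\zeta|=\varrho$, with $1/4\le\varrho\le1/2$, at distance at least $1/(8n+8)$ from the eigenvalues of $Z$. By Cramer's rule, $|(\zeta-Z)^{-1}|\le C(n,M)$ on it. The Riesz projection $\Pi$ for this circle satisfies
\[
e^{-T_0\sG}\Pi=\frac1{2\pi i}\oint e^{T_0R\zeta/(1-\zeta)}(\zeta-Z)^{-1}d\zeta,\qquad
I-\Pi=-\frac{Z^k}{2\pi i}\oint\zeta^{-k}(\zeta-Z)^{-1}d\zeta .
\]
Hence, with $C$ independent of $R$,
\[
|x|\le Ce^{RT_0}|e^{T_0\sG}x|+CR^{-k}|\sG^kx| .
\]
Given $\lambda$, take $R$ so large that $CR^{-k}\le\lambda^{-k}$. Then \eqref{obs} at time $T_0$ and \eqref{OT} give $\Phi(\lambda)<\infty$.\smallskip

\noindent\textbf{Step 3: (b) implies (c).} The function $1+K_k(\lambda,\xi)$ is semialgebraic and nondecreasing in $\lambda$. Since $\Phi(\lambda)\ge c$ for large $\lambda$, Lemma \ref{lem:sa} gives $\Phi(\lambda)\asymp\lambda^\beta$ there, with $\beta\ge0$ rational. Theorem \ref{thm:main}(b), applied to each matrix system, gives $\E(T)\le CT^{-\beta-1/2}$. The reverse bound for small $T$ is \eqref{low}, and it extends to $(0,1]$ because $\E(1)>0$. Theorem \ref{thm:main}(a) shows that $\beta=\kappa$. Clearly (c) implies (a).\smallskip

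\noindent\textbf{Step 4: existence of the limit.} Assume $\|e^{t\cA}\|\le e^{\nu t}$ and put $\gamma=\kappa+1/2$. We make the problem algebraic by averaging over the terminal time. Let
\[
p_N(s)=\frac{N^Ns^{N-1}e^{-Ns}}{(N-1)!},\qquad s>0,
\]
a probability density which concentrates at $s=1$ as $N\to\infty$. For $T\le1/2$ and $N>\nu$, let $e_N(T,\xi)$ be the best constant in
\[
\int_0^\infty|e^{sT\sG}x|^2p_N(s)\,ds\le e_N(T,\xi)^2\int_0^\infty O_{sT}(x)^2p_N(s)\,ds .
\]
We use this definition on the semialgebraic set where $\sG+\sG^*\le2\nu$, which contains $\Xi$, and put $e_N=0$ elsewhere. With $\mathcal LQ=\sG^*Q+Q\sG$ and $\mathcal R=(1-T\mathcal L/N)^{-1}$, the two integrals are the quadratic forms of
\[
\mathcal R^N(I)\qquad\text{and}\qquad\frac TN\sum_{j=1}^N\mathcal R^j(\sC^*\sC).
\]
Therefore $e_N$ is semialgebraic. Let $e_N(T)=\sup_{\xi\in\Xi}e_N(T,\xi)$. We claim that, given $0<\eps<1/2$, for large $N$ and all $T\le1/2$,
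\begin{equation}\label{sand}
(1-\eps)e^{-2\nu T}\E((1+\eps)T)\le e_N(T)\le(1+\eps)\,\E((1-\eps)T).
\end{equation}

For the upper bound, \eqref{obs} and (c) give
\[
|e^{sT\sG}x|\le\E((1-\eps)T)\times\begin{cases}O_{sT}(x),&s\ge1-\eps,\\ Cs^{-\gamma}O_{(1-\eps)T}(x),&s<1-\eps.\end{cases}
\]
Now $\int_0^{1-\eps}s^{-2\gamma}p_N\,ds\to0$, and $O_{(1-\eps)T}(x)^2\le2\int_0^\infty O_{sT}(x)^2p_N\,ds$ for large $N$. The upper bound follows.

For the lower bound, quasi-contractivity gives $|e^{(1+\eps)T\sG}x|\le e^{2\nu T}|e^{sT\sG}x|$ for $s\le1+\eps$. The characteristic polynomial of $Z=e^{T\sG/n}$ has bounded coefficients. So $Z^j$ is a combination of $I,\dots,Z^{n-1}$ with coefficients at most $C^j$, and hence $O_{sT}(x)\le C^sO_T(x)$ for $s\ge1$. Since $\int_{1+\eps}^\infty C^{2s}p_N\,ds\to0$, we get
\[
\int_0^\infty O_{sT}(x)^2p_N\,ds\le(1+o(1))\,O_{(1+\eps)T}(x)^2\qquad(N\to\infty),
\]
uniformly in $T$, $\xi\in\Xi$ and $x$. This proves \eqref{sand}.

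Apply Lemma \ref{lem:sa} to $F(\lambda,\xi)=1+\sup_{1/\lambda\le T\le1/2}e_N(T,\xi)$. By \eqref{sand}, (c) and the monotonicity of $\E$, we have $\sup_\Xi F\sim c_N\lambda^\gamma$, where
\[
\frac{1-\eps}{(1+\eps)^{\gamma}}\limsup_{T\to0}T^\gamma\E(T)\le c_N\le\frac{1+\eps}{(1-\eps)^{\gamma}}\liminf_{T\to0}T^\gamma\E(T).
\]
Letting $\eps\to0$ finishes the proof.
\end{proof}

\section{\textbf{Structurally Damped Plates with a Control Profile}}

We turn to a control operator which does not commute with the dynamics. Let $\Omega\subset\R^2$ be a bounded convex polygon, $\rho>0$, and $a\in L^\infty(\Omega;\R)$. Consider
\begin{equation}\label{plate}
\omega_{tt}+\Delta^2\omega-\rho\Delta\omega_t=a(x)u\ \text{ in }\Omega\times(0,T),\qquad\omega=\Delta\omega=0\ \text{ on }\partial\Omega\times(0,T).
\end{equation}
Let $A=-\Delta$ with domain $H^2(\Omega)\cap H_0^1(\Omega)$. In the variables $y=(A\omega,\omega_t)$ this is \eqref{sys}, with $H=L^2(\Omega)^2$, $U=L^2(\Omega)$ and
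\[
\cA=\mathsf M\otimes A,\qquad\mathsf M=\begin{bmatrix}0&1\\-1&-\rho\end{bmatrix},\qquad\cB u=\begin{bmatrix}0\\au\end{bmatrix}.
\]
The case $a=1$ is the system of \cite{GGZ}. The matrix $\mathsf M$ is dissipative and its eigenvalues have negative real part, so the semigroup is contractive and bounded analytic. For $\varphi=(p,q)$ write $\pi\varphi=q$. Then $\cC\varphi=aq$ and $\pi G\varphi=A(p-\rho q)$, whence
\begin{equation}\label{two}
\|\varphi\|\le C\big(\|\pi\varphi\|+\|A^{-1}\pi G\varphi\|\big).
\end{equation}

\begin{theorem}\label{thm:plate}
\emph{(a)} The minimal energy of \eqref{plate} is $\mathcal O(T^{-\gamma})$ for some $\gamma$ if and only if there are $c,\ell>0$ such that
\begin{equation}\label{mass}
\int_{\Omega\cap B(x,r)}a^2\ge c\,r^\ell,\qquad x\in\Omega,\ 0<r\le1 .
\end{equation}
\emph{(b)} Let $a\in C^\infty(\overline\Omega)$, and suppose that $\sum_{|\alpha|\le m}|\partial^\alpha a|>0$ on $\overline\Omega$ for some $m$. Put
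\[
a_r=\Big(\sum_{|\alpha|\le m}r^{2|\alpha|}|\partial^\alpha a|^2\Big)^{1/2},\qquad J(r)=\sup_{0\ne\psi\in D(A)}\frac{\|\psi/a_r\|}{\|A\psi\|}.
\]
Then $\E(T)\asymp T^{-3/2}J(\sqrt T)$ as $T\to0$. If $a$ does not vanish on $\partial\Omega$, this reads
\[
\E(T)^2\asymp\frac1{T^3}\int_\Omega\frac{dx}{a_{\sqrt T}(x)^2}.
\]
\end{theorem}

\begin{proof}
We use repeatedly that $\Omega\cap B(x,r)$ is convex and contains a disc of radius $cr$, for $x\in\Omega$ and $r\le1$.\smallskip

\noindent\textbf{Step 1: proof of (a).} If the blow-up is polynomial, Theorem \ref{thm:main} gives $K_k(\lambda)\le C\lambda^\beta$ for some $k,\beta$ and all $\lambda\ge1$. Test \eqref{kal} with $\tau=0$ and $\varphi=(0,q)$, where $q$ is a bump function at scale $r$, supported in $Q=\Omega\cap B(x,r)$, with $\|q\|=1$. Then
\[
\|G^k\varphi\|\le Cr^{-2k},\qquad\|\cC G^j\varphi\|\le Cr^{-2j-1}\|a\|_{L^2(Q)}.
\]
Taking $\lambda=Dr^{-2}$ with $D$ large gives $\|a\|_{L^2(Q)}\ge cr^{2\beta+1}$.

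Conversely, assume \eqref{mass}; necessarily $\ell\ge2$. Extend $a$ and $q\in H_0^1(\Omega)$ by zero. Let $B=B(x,r)$ with $x\in\Omega$, let $\bar q$ be the mean of $q$ on $B$, and let $\mathfrak m=\int_Ba^2$. H\"older's inequality for the measure $a^2dx$ and the planar Sobolev--Poincar\'e inequality in $L^{2\ell}$ give
\[
\mathfrak m^{1/2}|\bar q|\le\|aq\|_{L^2(B)}+C\,\mathfrak m^{\frac12-\frac1{2\ell}}\|\nabla q\|_{L^2(B)} .
\]
Hence $\|q\|_{L^2(B)}\le Cr^{1-\ell/2}\|aq\|_{L^2(B)}+Cr^{1/2}\|\nabla q\|_{L^2(B)}$. Summing squares over a cover of bounded overlap, we obtain
\begin{equation}\label{ell}
\|q\|\le Cs^{-\ell}\|aq\|+s\|\nabla q\|,\qquad q\in H^1_0(\Omega),\ 0<s\le1 .
\end{equation}
For $q\in D(A)$ it follows that $\|q\|\le Cs^{-\ell}\|aq\|+s^2\|Aq\|$. Apply this to $\pi\varphi$ and $\pi G\varphi$. By \eqref{two},
\[
\|\varphi\|\le Cs^{-\ell}\big(\|\cC\varphi\|+\|\cC G\varphi\|\big)+Cs^2\|G^2\varphi\| .
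\]
With $s=c/\lambda$ we get $K_2^0(\lambda)\le C\lambda^{\ell+1}$ for $\lambda\ge1$. Lemma \ref{lem:an} and Theorem \ref{thm:main}(b) conclude the proof of (a).\smallskip

\noindent\textbf{Step 2: weighted estimates.} Assume the hypotheses of (b), and let $r$ be small. Since $a_r\ge cr^m$, we have
\begin{equation}\label{wt}
|\nabla a_r|\le Cr^{-1}a_r,\qquad a_{\eps r}\le a_r\le\eps^{-m}a_{\eps r}\quad(0<\eps\le1).
\end{equation}
In particular $a_r\asymp a_r(x)$ on $\Omega\cap B(x,r)$. The mean of $a^2$ on this set is at least $c\,a_r(x)^2$. This follows from the equivalence of norms on polynomials of degree at most $m$, because the Taylor remainder is at most $Cr^{m+1}\le Cr\,a_r(x)$. Comparing $q$ with its mean on $Q=\Omega\cap B(x,\eps r)$ and using Poincar\'e's inequality, we find
\[
\|q\|_{L^2(Q)}\le Ca_{\eps r}(x)^{-1}\|aq\|_{L^2(Q)}+C\eps r\|\nabla q\|_{L^2(Q)} .
\]
Multiply by $a_r(x)$ and sum squares over a cover. With $C$ independent of $\eps$ and $r$,
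\begin{equation}\label{poi}
\|a_rq\|\le C\eps^{-m}\|aq\|+C\eps r\|a_r\nabla q\| .
\end{equation}

Next let $W=a_r^{\pm1}$. For $|\arg z|\le\phi_0<\pi/2$, $0<|z|\le Dr^2$ and $j\ge0$,
\begin{equation}\label{dav}
\|W(zA)^je^{-zA}f\|+|z|^{1/2}\|W\nabla(zA)^je^{-zA}f\|\le C_{j,\phi_0,D}\|Wf\| .
\end{equation}
This is Davies' method \cite{Da}. Indeed, by \eqref{wt}, $g(t)=\exp(-te^{i\phi}A)f$ satisfies
\[
\tfrac12\tfrac d{dt}\|Wg\|^2\le-\cos\phi\,\|W\nabla g\|^2+Cr^{-1}\|W\nabla g\|\|Wg\|\le Cr^{-2}\|Wg\|^2 .
\]
This bounds the first term for $j=0$, and Cauchy's formula in a larger sector bounds it for all $j$. For the second term use $\|W\nabla g\|^2\le2\|WAg\|\|Wg\|+Cr^{-2}\|Wg\|^2$.

The roots $\zeta_\pm$ of $\zeta^2-\rho\zeta+1$ have positive real part, and the fundamental solution of $\partial_t^2+\rho A\partial_t+A^2$ is
\[
\cG(t)=t\int_0^1\exp\big(-t(s\zeta_++(1-s)\zeta_-)A\big)\,ds .
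\]
So for $0<t\le r^2$, \eqref{dav} gives
\begin{equation}\label{fund}
\|WA^l\cG^{(j)}(t)f\|+t^{1/2}\|W\nabla A^l\cG^{(j)}(t)f\|\le C_{j,l}\,t^{1-j-l}\|Wf\| .
\end{equation}

\noindent\textbf{Step 3: the upper bound.} Let $(p(t),q(t))=S(t)\varphi$, so that $q''+\rho Aq'+A^2q=0$. Put $N(t)=\|a_{\sqrt t}\,q(t)\|$. Fix $t$, and let $\chi(s)$ be a smooth cutoff at scale $t$, equal to $0$ for $s\le t/4$ and to $1$ for $s\ge t/2$. Duhamel's formula for $\chi q$ and an integration by parts give, for $t'>t/2$,
\[
q(t')=\int_{t/4}^{t/2}\big[2\chi'(s)\cG'(t'-s)+\rho\chi'(s)A\cG(t'-s)-\chi''(s)\cG(t'-s)\big]q(s)\,ds .
\]
Differentiate this formula and set $t'=t$. By \eqref{fund} and \eqref{wt},
\begin{equation}\label{cac}
t\|a_{\sqrt t}\nabla q(t)\|^2+t^2\|a_{\sqrt t}Aq(t)\|^2+t^2\|a_{\sqrt t}\,q'(t)\|^2\le\frac Ct\int_{t/4}^{t/2}N(s)^2ds .
\end{equation}
Insert this in \eqref{poi} with $r=\sqrt t$, and integrate over $(0,T)$:
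\[
\int_0^TN^2dt\le C\eps^{-2m}O_T(\varphi)^2+C\eps^2\int_0^TN^2dt .
\]
The integral is finite, so a small fixed $\eps$ gives $\int_0^TN^2dt\le C\,O_T(\varphi)^2$.

Taking adjoints in the definition of $J$ gives $\|A^{-1}f\|\le J(r)\|a_rf\|$. With $r=\sqrt T$, \eqref{two} and \eqref{cac} now yield
\[
\|S(T)\varphi\|\le CJ(r)\big(\|a_rAq(T)\|+\|a_rq'(T)\|\big)\le CT^{-3/2}J(r)\,O_T(\varphi).
\]

\noindent\textbf{Step 4: the lower bound.} Let $T=\eps r^2$ and $\|A\psi\|=1$. Let $u$ be the minimal norm null control for $(\omega(0),\omega_t(0))=(\psi,0)$. The uncontrolled solution $\tilde\omega$ has $\|\tilde\omega_t\|\le1$, so $\|\tilde\omega(T)-\psi\|\le T$. Moreover
\[
\tilde\omega(T)=-\int_0^T\cG(T-s)\,au(s)\,ds .
\]
Use \eqref{fund} with $W=1/a_r$ and $|a|\le a_r$, and take the supremum over $\psi$:
\[
J(r)\le\eps r^2\|1/a_r\|_{L^\infty}+CT^{3/2}\E(T).
\]
Testing the definition of $J$ with bump functions at scale $r$ shows that $r^2\|1/a_r\|_{L^\infty}\le CJ(r)$. For a small fixed $\eps$ the first term is therefore absorbed. By \eqref{wt}, $J(\sqrt T)\le\eps^{-m/2}J(r)\le CT^{3/2}\E(T)$.

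Finally, let $\psi_1>0$ be the first eigenfunction of $A$. Since $D(A)\subset L^\infty(\Omega)$,
\begin{equation}\label{Jb}
c\|\psi_1/a_r\|\le J(r)\le C\|1/a_r\| .
\end{equation}
If the zeros of $a$ lie in a compact subset of $\Omega$, the two sides are comparable.
\end{proof}

\section{\textbf{Fully Discrete FEM Approximation}}

Let $V_h\subset H^1_0(\Omega)$ be the continuous piecewise linear functions on a shape regular, quasi-uniform family of triangulations. Let $P_h$ be the $L^2$ projection onto $V_h$ and $A_h$ the discrete Laplacian. Put $\cA_h=\mathsf M\otimes A_h$ and $R_h=(I-\Delta t\,\cA_h)^{-1}$. The scheme is
\begin{equation}\label{scheme}
Y^j=R_h\big(Y^{j-1}+\Delta t\,P_h\cB u^j\big),\qquad Y^0=P_hy_0,
\end{equation}
where $u^j\in L^2(\Omega)$ is the mean of $u$ over the $j$th time step. For $a=1$ it is the FEM scheme of \cite[Section 4.1]{GGZ}. A \emph{grid time} is a multiple of $\Delta t$. For a grid time $T$, let $u^*_{T,h}(y_0)$ be the control of least norm in $L^2(0,T;L^2(\Omega))$ for which $Y^{T/\Delta t}=0$. It is constant on each time step. Let $\mathcal E_h(T)$ be the corresponding minimal energy.

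\begin{theorem}\label{thm:fem}
Assume \eqref{mass} and fix $p_0\ge1$. There are $\theta,h_0,C>0$ with the following property. Let $h\le h_0$, $h^{p_0}\le\Delta t\le h^{1/p_0}$ and $\eta=h^2+\Delta t$. For every grid time $T\in[\eta^\theta,1]$, the scheme \eqref{scheme} is exactly null controllable, and for all $y_0\in H$
\[
\|u^*_{T,h}(y_0)-u^*_T(y_0)\|_{L^2(0,T;L^2(\Omega))}\le C\eta^\theta\|y_0\| .
\]
In particular $|\mathcal E_h(T)-\E(T)|\le C\eta^\theta$ on this range.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:plate}, $\E(t)\le Ct^{-\gamma}$ on $(0,2]$ for some $\gamma\ge1$. Put $\vartheta=1/(8\gamma)$ and $\theta=\vartheta/(8\gamma)$.\smallskip

\noindent\textbf{Step 1: consistency.} The operators $\cA$ and $\cA_h$ are uniformly sectorial, and $\mathcal T=\cA^{-1}$, $\mathcal T_h=\cA_h^{-1}P_h$ satisfy $\|\mathcal T-\mathcal T_h\|\le Ch^2$. Therefore
\[
(\cA-z)^{-1}-(\cA_h-z)^{-1}P_h=(I-z\mathcal T_h)^{-1}(\mathcal T-\mathcal T_h)(I-z\mathcal T)^{-1}
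\]
is $\mathcal O(h^2)$ on a sector larger than the right half-plane. The Dunford integral gives $\|e^{t\cA}-e^{t\cA_h}P_h\|\le Ch^2/t$. Also $\|R_h^j-e^{j\Delta t\cA_h}\|\le C/j$ \cite[Chapter 9]{Th}. Thus $S_h(t)=R_h^{\lceil t/\Delta t\rceil}P_h$ satisfies $\|S_h(t)-e^{t\cA}\|\le C\min(1,\eta/t)$.

At a grid time $t$ the discrete state is $S_h(t)y_0+\int_0^tS_h(t-s)\cB u(s)\,ds$. Hence, for the same datum and the same control,
\begin{equation}\label{err}
\|Y^{t/\Delta t}-y(t)\|\le C\eta t^{-1}\|y_0\|+C\eta^{1/2}\|u\|_{L^2(0,t;U)} .
\end{equation}

\noindent\textbf{Step 2: the discrete cost.} The inverse inequality and \eqref{ell} with $s=ch$ give $\|q\|\le Ch^{-\ell}\|aq\|$ on $V_h$. The analogue of \eqref{two} for $A_h$ then gives
\[
\|\varphi\|\le Ch^{-\ell}\big(\|\cC\varphi\|+\|\cC\cA_h^*\varphi\|\big),\qquad\varphi\in V_h^2 .
\]
Apply this to $\varphi^2$, where $\varphi^j=(R_h^*)^j\varphi^0$ and $\cA_h^*\varphi^2=(\varphi^2-\varphi^1)/\Delta t$. By duality, the scheme is null controllable in two steps at cost $Ch^{-\ell}\Delta t^{-3/2}$. By the assumption on $\Delta t$, this is at most $\eta^{-n_0/4}$ for a fixed integer $n_0$.

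Let $t\in[\eta^\vartheta,1]$ be a grid time. Reserve the last two steps, and divide the others into $n_0$ intervals of length at least $t/(2n_0)$. On each interval use the minimal norm control of the PDE for the current discrete state. By \eqref{err}, the norm of the state is multiplied by at most $C\eta^{1/2}t^{-\gamma}\le\eta^{1/4}$, for $h$ small. The last two steps remove what is left at cost at most $\|Y^0\|$. Hence
\begin{equation}\label{dc}
\mathcal E_h(t)\le Ct^{-\gamma}\qquad\text{for grid times }t\in[\eta^\vartheta,1].
\end{equation}

\noindent\textbf{Step 3: dependence on the terminal time.} Let $\|y_0\|=1$. By duality,
\[
e(t):=\|u_t^*(y_0)\|=\sup\{|(y_0,S(t)\varphi)|:\ O_t(\varphi)\le1\}.
\]
Let $4\tau\le t\le2$ and $O_{t-\tau}(\varphi)\le1$. Then $\|S(t/2)\varphi\|\le Ct^{-\gamma}$. Since $\cC$ is bounded and $S$ is analytic,
\[
O_t(\varphi)^2\le1+C\tau t^{-2\gamma},\qquad\|S(t)\varphi-S(t-\tau)\varphi\|\le C\tau t^{-1-\gamma}.
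\]
So $e(t-\tau)\le e(t)+C\tau t^{-3\gamma}$, and
\begin{equation}\label{lip}
0\le e(t-\tau)^2-e(t)^2\le C\tau t^{-4\gamma}.
\end{equation}

\noindent\textbf{Step 4: comparison.} Let $\tau$ be the first grid time not less than $\eta^\vartheta$, and put $\delta=\eta^\vartheta T^{-4\gamma}\le\eta^{\vartheta/2}$. For small $h$ we have $4\tau\le T$. Let $\tilde u$ equal $u^*_{T-\tau}$ on $(0,T-\tau)$, followed by the minimal discrete null control for the resulting discrete state. By \eqref{err} and \eqref{dc}, the second piece has norm at most $C\tau^{-\gamma}\eta^{1/2}T^{-\gamma}\le C\delta^{1/2}$. So $\tilde u$ is a discrete null control, and \eqref{lip} gives $\|\tilde u\|^2\le e(T)^2+C\delta$.

In the same way, apply $u^*_{T,h}$ to the PDE and remove the error on $(T,T+\tau)$. This gives
\[
e(T)^2\le e(T+\tau)^2+C\delta\le\|u^*_{T,h}\|^2+C\delta .
\]
Null controls form an affine space, so Pythagoras' theorem applies to its element of least norm. Extending $u^*_{T-\tau}$ by zero, we obtain
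\[
\|\tilde u-u^*_{T,h}\|^2=\|\tilde u\|^2-\|u^*_{T,h}\|^2\le C\delta,\qquad\|u^*_{T-\tau}-u^*_T\|^2=e(T-\tau)^2-e(T)^2\le C\delta .
\]
Since also $\|\tilde u-u^*_{T-\tau}\|^2\le C\delta$ and $\delta^{1/2}\le\eta^\theta$, the theorem follows.
\end{proof}

\section{\textbf{Conclusion}}

The upper blow-up exponent of every admissible control system on a Hilbert space is $\kappa+1/2$, as in finite dimensions. In this generality the upper limit cannot be replaced by a limit (Remark \ref{rem:ex}). For null controllable, quasi-contractive systems of type (P1) or (P2), Seidman's full asymptotic law holds, with a rational index in place of an integer. For the damped plate, the fully discrete FEM scheme reproduces the minimal energy for every profile of finite index, in the range of Theorem \ref{thm:fem}.

We have not optimized the exponent $\theta$. In the exponential regime, Theorem \ref{thm:main}(d) determines the admissible powers $\sigma$, but not the best constant $C$.

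\section{\textbf{Test Problems}}

\subsection{The plate with $a=1$}
Let $E_1(s)$ be the minimal energy of the pair $(\mathsf M,(0,1)^{\top})$, and put $\Psi(s)=s^{3/2}E_1(s)$. To leading order as $s\to0$, the entries of the Gramian are $s^3/3$, $s^2/2$ and $s$, so $\Psi(0+)=\sqrt{12}$. Also $\Psi$ is bounded, since $E_1$ decays exponentially. If $\mu_l$ are the eigenvalues of $A$, rescaling each mode gives
\[
T^{3/2}\E(T)=\sup_l\mu_l^{-1}\Psi(\mu_lT)\longrightarrow\sqrt{12}/\mu_1 .
\]
On the square $(0,\pi)^2$ used in \cite{GGZ}, we get $\E(T)\sim\sqrt3\,T^{-3/2}$ for every $\rho>0$.

\subsection{Degenerate profiles, and FEM vs.\ FDM}
Let $0\in\Omega$ and $a=x_1^2+x_2^{2l}$ with an integer $l\ge1$. Then $a_r\asymp x_1^2+x_2^{2l}+r^2$, and Theorem \ref{thm:plate} gives
\[
\E(T)\asymp T^{-\frac94+\frac1{4l}} .
\]
All these profiles have a single zero of order two, so the order of vanishing does not determine the rate.

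Next let $\Omega=(0,\pi)^2$ and $a=x_1-x_2$. Then $a_r^2=(x_1-x_2)^2+2r^2$, and \eqref{Jb} gives $J(r)\asymp r^{-1/2}$. Hence $\E(T)\asymp T^{-7/4}$, and the FEM scheme has the same rate in the range of Theorem \ref{thm:fem}.

In contrast, the grid function $(-1)^i\delta_{ij}$ is an eigenvector of the five-point Laplacian, as observed by Kavian (see \cite{Zu}). It is annihilated by the nodal values of $a$. The corresponding component of the FDM scheme of \cite{GGZ}, with this profile inserted, evolves by an invertible map which does not depend on the control. That scheme is therefore not null controllable for any mesh size, time step or terminal time.

\subsection{A differential system with fractional index}
On $\R^2$ consider
\[
y_t=\Delta y+u,\qquad z_t=\Delta z+y_{x_1x_2}+y_{x_1}+y .
\]
The coupling has symbol $\mathsf p(\xi)=1-\xi_1\xi_2+i\xi_1$. Since $|\mathsf p|\le|\xi|^2+3/2$, the semigroup is quasi-contractive. Since $\min_{\xi_1}|\mathsf p|^2=(1+\xi_2^2)^{-1}$, every Fourier mode satisfies the rank condition with index $1$, and $\min_{|\xi|\le R}|\mathsf p|\asymp1/R$ for large $R$.

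Let $\lambda\ge1$ and let $D$ be a large constant. If $\big||\xi|^2+i\tau\big|\ge D\lambda$, then \eqref{kal} holds for the mode $\xi$ with $K=0$. Otherwise $v\in\C^2$ satisfies
\[
|\mathsf p|\,|v_2|\le|\sC(\sG-i\tau)v|+D\lambda|\sC v|,
\]
and \eqref{kal} holds with $K=1+C\lambda/|\mathsf p|$. Conversely, the choice $v=(0,1)$, $\tau=0$ gives $K_3(\lambda,\xi)\ge c\lambda/|\mathsf p|$ for large $\lambda$ and $|\xi|^2\le\lambda/4$. Thus $\Phi(\lambda)\asymp\lambda^{3/2}$, and Theorem \ref{thm:pde} gives
\[
\kappa=\tfrac32,\qquad\E(T)\sim c\,T^{-2},
\]
although each single mode has the rate $T^{-3/2}$.

\end{document}
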